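\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic,xspace}

\newcommand{\asc}{ASC\xspace}
\newcommand{\fdyn}{\texttt{FedDyn}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\rmax}{\rho_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Federated Optimization under Averaged Strong Convexity\\ without Local Convexity or Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
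This paper analyzes \fdyn with $s$ of $N$ clients per round when only the average of the local objectives is known to be $\mu$-strongly convex. Dai and Yan recently proved the communication complexity $\mathcal O((N/s+L/\mu)\log(1/\epsilon))$ for clients that are convex and $L$-smooth. We remove both conditions on the clients. For smooth nonconvex clients, the last iterate of the unmodified method needs
\[
\mathcal O\Bigl(\Bigl(\frac Ns+\frac{\rmax}{\mu}+\frac1\mu\sqrt{\frac Ns\,L(\mu+\bar\rho)}\Bigr)\log\frac1\epsilon\Bigr)
\]
rounds, where $\rmax$ is the worst negative curvature of a client and $\bar\rho$ is the negative curvature averaged over the clients. Quadratic examples show that no constant penalty improves this bound by more than a numerical factor, for any $s$. For weakly convex clients with a nonsmooth Lipschitz part, a doubling penalty gives mean squared error $\mathcal O(N/(sR^2))$ after $R$ rounds. Both upper bounds follow from one theorem, which also allows relative and absolute errors in the local solves.
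\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning, a server trains a model on data that remain with the clients~\cite{fedavg}. The underlying task is to minimize
\[
\bar f(x)=\frac1N\sum_{i=1}^N f_i(x),
\]
where only client $i$ has access to $f_i$. Communication is expensive, the $f_i$ may be very different, and only $s$ of the $N$ clients take part in a given round. Methods such as \texttt{SCAFFOLD}~\cite{scaffold} and \fdyn~\cite{feddyn} meet these difficulties by storing a correction vector on each client.

A client with little data seldom has a strongly convex loss. Dai and Yan~\cite{daiyan} therefore studied \emph{averaged strong convexity} (\asc), in which $\mu$-strong convexity is required of $\bar f$ alone. They showed that \fdyn converges linearly when its penalty is at least $6L+N\mu/s$, and asked whether the resulting dependence on $\kappa=L/\mu$ can be improved. Their theorem still requires every $f_i$ to be convex and $L$-smooth.

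A shortage of local data can destroy convexity as well. Suppose that client $i$ has $n_i<d$ samples and observes feature $j(i)$ with noise of variance $v$. The bias-corrected least-squares loss~\cite{loh} is
\[
f_i(x)=\frac1{2n_i}\|A_ix-b_i\|^2-\frac v2\,x_{j(i)}^2 .
\]
It is generally nonconvex, even when the pooled loss is strongly convex, and an $\ell_1$ penalty makes it nonsmooth. Each correction has curvature $-v$. If the noisy features are spread evenly over the $d$ coordinates, the average correction has curvature only $-v/d$. We show that the interaction between nonconvexity and smoothness in \fdyn is governed by this averaged quantity.

We obtain three results.
\begin{enumerate}
\item \textbf{Nonconvex clients.}
\fdyn converges linearly, with factor $1-\mu/(12\gamma)$, once its penalty $\gamma$ exceeds a numerical multiple of
\begin{equation}\label{eq:gstar}
\gamma_*\coloneqq\frac{N\mu}{s}+\rmax+\sqrt{\frac Ns\,L(\mu+\bar\rho)} .
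\end{equation}
Here $\rmax$ and $\bar\rho$ are the worst and the averaged negative curvature. In particular, the accelerated complexity factor $N/s+\sqrt{N\kappa/s}$ holds whenever $\bar\rho=\mathcal O(\mu)$ and $\rmax=\mathcal O(\sqrt{NL\mu/s})$. A fixed number of local gradient steps per round suffices.

\item \textbf{Nonsmooth clients.}
The same theorem applies without differentiability. It yields a last-iterate rate of order $N/(sR^2)$ when the clients are neither smooth nor convex.

\item \textbf{Matching lower bounds.}
For smooth clients, $\gamma_*/\mu$ is the exact order of the best complexity factor of \fdyn over all constant penalties, for every $N\ge2$ and every $s$.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes the notation and assumptions. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

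\section{Related Work}\label{sec:related}

\fdyn~\cite{feddyn} is a sampled form of consensus ADMM, and with exact solves it is the minibatch version of \texttt{Point-SAGA}~\cite{defazio}. When every client is smooth and strongly convex, Condat and Richt\'arik~\cite{condat} proved the complexity factor $N/s+\sqrt{N\kappa/s}$. For $s=1$ this agrees with the lower bound of Woodworth and Srebro~\cite{woodworth}. The inexact methods \texttt{5GCS}~\cite{gcs} and \texttt{REC-FedDyn}~\cite{rec} attain the same factor under the same hypothesis. For nonsmooth convex terms, an $\mathcal O(1/R^2)$ rate is proved in~\cite{smpm}, provided that every client, or a term held by the server, is strongly convex.

Strong convexity of the average alone has been used for decentralized methods~\cite{extra}, for primal--dual gradient methods~\cite{linagahara}, and for accelerated variance reduction with full gradient passes~\cite{varag}. The closest result to ours is the \fdyn theorem of~\cite{daiyan}, with complexity factor $N/s+\kappa$.

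For nonconvex clients, the analyses of ADMM and \fdyn in~\cite{hong,feddyn,rec} establish stationarity with a penalty of order at least $L$, and~\cite{barber} studies deterministic ADMM under restricted strong convexity. Strongly convex sums of smooth nonconvex functions have mostly been treated by gradient methods~\cite{shalev,allenyuan}. For them, SVRG has complexity factor $N+\sqrt N\kappa$ and \texttt{Katyusha X} has $N+N^{3/4}\sqrt\kappa$~\cite{katyushax}; see~\cite{zhougu} for lower bounds. The geometric mean of the worst-case upper and lower curvatures already appears in~\cite{allenyuan,katyushax}. In~\eqref{eq:gstar} the lower curvature in this mean is averaged, and the penalty may be far below $L$.

Our proof borrows several tools. The one-round energy identity is that of~\cite{defazio,condat}. Nonsmoothness is modeled by an additive slack as in~\cite{dgn}. Progress is measured by a Moreau envelope as in~\cite{davis}, at a geometric random time as in~\cite{lei,katyushax}. Pairing subgradients and iterates from different rounds is the idea behind Zames--Falb multipliers~\cite{zames,lessard}. The outer momentum loop in Section~\ref{sec:feddyn} is the Catalyst scheme~\cite{catalyst,frostig}.

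\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.}
We write $[N]=\{1,\dots,N\}$ and $p=s/N$. For families $z=(z_1,\dots,z_N)$ of vectors in $\R^d$ we use
\[
\ip{z}{z'}=\frac1N\sum_{i=1}^N\ip{z_i}{z_i'},\qquad
\bar z=\frac1N\sum_{i=1}^Nz_i,\qquad z^\perp=(z_i-\bar z)_{i\in[N]} .
\]
A vector in $\R^d$ is identified with the constant family, which has the same norm. Thus $\|z\|^2=\|\bar z\|^2+\|z^\perp\|^2$. Given matrices $H_i$, we put $Hz=(H_iz_i)_i$ and $\bar H=\frac1N\sum_iH_i$.

The functions $f_i:\R^d\to\R$ satisfy the following assumptions.

\begin{assumption}[Averaged Strong Convexity]\label{ass:asc}
The function $\bar f$ is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}

\begin{assumption}[Lower Curvature]\label{ass:lower}
There are symmetric matrices $0\preceq H_i\preceq\rmax I$ with $\bar H\preceq\bar\rho I$, where $\bar\rho\le\rmax$, such that each $\tilde f_i(x)=f_i(x)+\frac12\ip{H_ix}{x}$ is convex.
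\end{assumption}

We set $\partial f_i(x)=\partial\tilde f_i(x)-H_ix$. The convex sum rule gives $\partial\bar f=\frac1N\sum_i\partial f_i$.

\begin{assumption}[Upper Curvature with Slack]\label{ass:upper}
There are $L\ge\rmax$ and $\delta\ge0$ such that, for all $i$, $x$, $y$ and $g\in\partial f_i(y)$,
\[
f_i(x)\le f_i(y)+\ip{g}{x-y}+\frac L2\|x-y\|^2+\delta .
\]
\end{assumption}

These assumptions force $L\ge\mu$. We put $\kappa=L/\mu$ and $\chi=1+\bar\rho/\mu$. We denote the minimizer of $\bar f$ by $x^*$, and fix $\lambda_i^*\in\partial f_i(x^*)$ with $\sum_i\lambda_i^*=0$.

\begin{remark}
The setting of~\cite{daiyan} is $\rmax=\bar\rho=\delta=0$. Arbitrary $L$-smooth clients are covered by $H_i=LI$ and $\delta=0$. The ratio $\rmax/\bar\rho$ is as large as $N$ when the clients are nonconvex in orthogonal directions.
\end{remark}

\section{Federated Optimization with Nonconvex and Nonsmooth Clients}\label{sec:theory}

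We first state the inequality that allows a penalty smaller than $L$. It is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Averaging Inequality for Contractions]\label{lem:key}
Let $P$ be a linear operator of norm at most one on a real Hilbert space, and let $D=I-P$. Let $\cK$ be the set of operators $\sum_{k\ge0}c_kP^k$ with $c_k\ge0$ and $\sum_kc_k=1$. Let $p\in(0,1]$ and $K\ge0$. Suppose that vectors $a$, $q$ and $b=Dq/p$ satisfy
\begin{equation}\label{eq:keyhyp}
\ip{ADa}{Ba}+\ip{AP(q-b)}{Bb}\le K\qquad\text{for all }A,B\in\cK .
\end{equation}
Then for every $m>0$ there is $W\in\cK$ such that
\[
\|a-Wa\|^2\le\frac{4mK+10\|q+b\|^2}{p},\qquad \|Wb\|\le\frac{\|q+b\|}{m}.
\]
\end{lemma}

\noindent\textbf{Proof strategy.}
The curvature of $\bar f$ can be used only at points on which the clients nearly agree. With a small penalty, their outputs in a single round need not agree. We therefore average the outputs over future rounds in conditional expectation, and $P$ is the operator that looks one round ahead. The vectors $a$, $b$ and $q$ represent the mean output, the disagreement and the dual variables. Lemma~\ref{lem:key} shows that averaging removes the disagreement while hardly moving the mean. We apply it on a window short enough for the averaged negative curvature to be a perturbation, and obtain descent of a Moreau envelope of $\bar f$. If such a window is too short for most clients to be sampled, the penalty is large enough for a pointwise estimate to replace the lemma. The averaging takes place only in the proof.

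\subsection{FedDyn}\label{sec:feddyn}

Algorithm~\ref{alg:feddyn} is the method of~\cite{feddyn,daiyan}, with arbitrary initial dual variables.

\begin{algorithm}[ht]
\caption{\fdyn}\label{alg:feddyn}
\begin{algorithmic}[1]
\REQUIRE penalty $\gamma>0$, point $x^0$, dual variables $\lambda_i^0$ (by default $0$), and $h^0=\frac1N\sum_i\lambda_i^0$.
\FOR{$r=0,1,\dots,R-1$}
\STATE Draw a uniformly random set $S^r\subseteq[N]$ of size $s$ and send it $y^r=x^r-h^r/\gamma$.
\STATE Each $i\in S^r$ computes an approximation $x_i^{r+1}$ of
\[
z_i^{r+1}=\arg\min_x\Bigl\{f_i(x)-\ip{\lambda_i^r}{x-y^r}+\frac\gamma2\|x-y^r\|^2\Bigr\}.
\]
\STATE Set $\lambda_i^{r+1}=\lambda_i^r-\gamma(x_i^{r+1}-y^r)$ for $i\in S^r$, and $\lambda_i^{r+1}=\lambda_i^r$ otherwise.
\STATE Set $x^{r+1}=\frac1s\sum_{i\in S^r}x_i^{r+1}$ and $h^{r+1}=h^r-p\gamma(x^{r+1}-y^r)=\frac1N\sum_i\lambda_i^{r+1}$.
\ENDFOR
\end{algorithmic}
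\end{algorithm}

Let $\mathcal F_r$ contain all randomness before round $r$. The set $S^r$ is independent of $\mathcal F_r$. For $\gamma>\rmax$, the point $z_i^{r+1}$ is well defined for every $i\in[N]$ and is $\mathcal F_r$-measurable. We allow any local errors that satisfy
\begin{equation}\label{eq:error}
\|x_i^{r+1}-z_i^{r+1}\|\le\sigma\|z_i^{r+1}-y^r\|+\tau,\qquad i\in S^r .
\end{equation}

\begin{theorem}[{\normalfont\fdyn} without Local Convexity or Smoothness]\label{thm:main}
There are numerical constants $C_0,C_1\ge1$ with the following property. Let Assumptions~\ref{ass:asc}--\ref{ass:upper} and~\eqref{eq:error} hold, let $1\le s\le N$, and define
\[
\psi^r\coloneqq\|x^r-x^*\|^2+\frac1{s\gamma^2}\sum_{i=1}^N\|\lambda_i^r-\lambda_i^*\|^2 .
\]
If $\gamma\ge C_0\gamma_*$, with $\gamma_*$ as in~\eqref{eq:gstar}, and $\sigma\le\mu/(C_0\gamma)$, then for all $R\ge0$,
\begin{equation}\label{eq:main}
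\E[\psi^R]\le C_1\left[\chi\Bigl(1-\frac{\mu}{12\gamma}\Bigr)^R\psi^0+\frac{\chi\delta}{\mu}+\frac{\gamma^2\tau^2}{\mu^2}\right].
\end{equation}
\end{theorem}
The proof is given in Appendix~\ref{app:main}. The complexities below refer to the target $\E\|x^R-x^*\|^2\le\epsilon$. We suppress the initial error and powers of $\kappa/p$ inside $\log(1/\epsilon)$.

\medskip
\noindent\textbf{Consequences for smooth clients.}
Let $\delta=\tau=0$.
\begin{itemize}
\item \textbf{Communication.}
The bound~\eqref{eq:main} is summable in $R$, so $x^r\to x^*$ almost surely. With $\gamma=C_0\gamma_*$,
\begin{equation}\label{eq:rounds}
R=\mathcal O\Bigl(\Bigl(\frac Ns+\frac{\rmax}\mu+\sqrt{\frac Ns\,\kappa\chi}\Bigr)\log\frac1\epsilon\Bigr).
\end{equation}

\item \textbf{Local computation.}
The bound~\eqref{eq:rounds} holds when each sampled client takes
\begin{equation}\label{eq:local}
\mathcal O\bigl(\sqrt{1+L/\gamma_*}\,\log(2\kappa/p)\bigr)
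\end{equation}
accelerated gradient steps from $y^r$. This number does not depend on $\epsilon$.

\item \textbf{Outer momentum.}
When $\bar\rho\gg\mu$, running \fdyn inside a Catalyst loop gives
\begin{equation}\label{eq:catalyst}
R=\mathcal O\Bigl(\Bigl(\frac Ns+\sqrt{\frac Ns\,\kappa}+\Bigl(\frac Ns\Bigr)^{3/4}\Bigl(\frac{\bar\rho}L\Bigr)^{1/4}\sqrt\kappa\Bigr)\log\frac{2\kappa}p\,\log\frac1\epsilon\Bigr),
\end{equation}
again with only $s$ random clients in every round.
\end{itemize}

\noindent\textbf{Consequences for nonsmooth clients.}
Replace the inequality in Assumption~\ref{ass:upper} by
\begin{equation}\label{eq:lipschitz}
f_i(x)\le f_i(y)+\ip g{x-y}+\frac L2\|x-y\|^2+M\|x-y\| .
\end{equation}
This holds for an $L$-smooth function plus a convex $M/2$-Lipschitz function. Then \fdyn with exact solves and a penalty that doubles in stages needs
\begin{equation}\label{eq:nonsmooth}
R=\mathcal O\Bigl(\log(2\chi)\Bigl[\frac{\gamma_*}\mu\log\frac1\epsilon+\sqrt{\frac Ns}\,\frac{\chi M}{\mu\sqrt\epsilon}\Bigr]\Bigr)
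\end{equation}
rounds. Appendix~\ref{app:complexity} proves~\eqref{eq:local}, \eqref{eq:catalyst} and~\eqref{eq:nonsmooth}.

\begin{remark}
In the special case of convex smooth clients, \eqref{eq:rounds} has the factor $N/s+\sqrt{N\kappa/s}$ asked about in~\cite{daiyan}. Our constants are large and unoptimized, whereas those of~\cite{daiyan} are small and explicit. For $s=1$, the bound~\eqref{eq:catalyst} multiplies the term $N^{3/4}\sqrt\kappa$ of~\cite{katyushax} by $(\bar\rho/L)^{1/4}+N^{-1/4}$, at the cost of a logarithm. For $s>1$, minibatch methods with full gradient passes can be faster, and we claim no optimality among all algorithms.
\end{remark}

\subsection{Lower Bounds for FedDyn}

The next theorem shows that the order of~\eqref{eq:rounds} cannot be improved by another constant penalty. Its restriction $\rmax\le N\bar\rho$ loses nothing, because $H_i\preceq N\bar H$.

\begin{theorem}[Tightness]\label{thm:lower}
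Let $N\ge2$, $1\le s\le N$, $L\ge4\mu$, $0\le\bar\rho\le\rmax\le\min\{L,N\bar\rho\}$ and $\gamma>0$. Run \fdyn with exact solves and $\lambda^0=0$. In each case below there are quadratics in dimension at most two that satisfy Assumptions~\ref{ass:asc}--\ref{ass:upper} with $\delta=0$, and a point $x^0\ne x^*$, with the stated behavior.

\smallskip\noindent
\textbf{(i) Ill-posed subproblem.} If $\gamma<\rmax/2$, a local subproblem is unbounded below.

\smallskip\noindent
\textbf{(ii) Divergence.} If $\bar\rho\ge30\mu$ and
$\rmax/2\le\gamma\le\min\{\frac18\sqrt{L\bar\rho/p},\,L\bar\rho/(60\mu)\}$,
then $\E\|x^r-x^*\|^2$ grows exponentially.

\smallskip\noindent
\textbf{(iii) Best possible rate.} If $\gamma\ge\rmax/2$, then, with a numerical constant $C_2$,
\[
\E\|x^r-x^*\|^2\ge\exp(-C_2\mu r/\gamma_*)\,\|x^0-x^*\|^2\qquad\text{for all }r\ge0 .
\]
\end{theorem}
The proof is given in Appendix~\ref{app:lower}, which also shows that the term $\gamma^2\tau^2/\mu^2$ in~\eqref{eq:main} is attained.

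\section{Conclusions}\label{sec:conclusion}

A strongly convex average suffices for \fdyn even when the clients are nonconvex and nonsmooth. For smooth clients we determined the complexity of the best constant penalty up to a numerical factor. The worst negative curvature enters additively, and only its average is multiplied by $L$. We have not shown that the dependence on $\chi$ in the nonsmooth bound~\eqref{eq:nonsmooth} is necessary. It also remains open whether a relative tolerance much larger than $\mu/\gamma$ preserves the rate.

\appendix

\section{Preliminary Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The set $\cK$ consists of commuting contractions and is closed under products and countable convex combinations. Define
\[
J=(I+D/p)^{-1}=\sum_{k\ge0}\frac{p\,P^k}{(1+p)^{k+1}},\qquad
W=\bigl(I+m(I-J)\bigr)^{-1}=\sum_{k\ge0}\pi_kJ^k,
\]
where $\pi_k=m^k/(m+1)^{k+1}$. Then $J,W\in\cK$ and $\sum_kk\pi_k=m$. Both operators are resolvents of monotone linear maps. Hence, for $U\in\{J,W\}$ and all $\xi$,
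\begin{equation}\label{eq:firm}
\ip{U\xi}{\xi-U\xi}\ge0,\qquad \|U\xi\|^2+\|\xi-U\xi\|^2\le\|\xi\|^2,\qquad \|2U-I\|\le1 .
\end{equation}
Also $JD=p(I-J)$ and $mW(I-J)=I-W$. Put $v=q+b$, so that $q=Jv$ and $b=(I-J)v$. Then $Wb=(I-W)v/m$, which proves the second claim.

Let $a_k=J^ka$, $v_k=J^kv$ and $n_k=JP(2J-I)v_k$. Taking $A=J^{k+1}$ and $B=J^l$ in~\eqref{eq:keyhyp} gives
\begin{equation}\label{eq:kl}
p\ip{a_k-a_{k+1}}{a_l}+\ip{n_k}{v_l-v_{l+1}}\le K\qquad(k,l\ge0).
\end{equation}

First take $l=k$. Since $I-JP=(1+p)(I-J)$, we have $v_k-n_k=((1+p)I+2JP)(v_k-v_{k+1})$. With~\eqref{eq:firm}, this gives $\ip{n_k}{v_k-v_{k+1}}\ge-3\|v_k-v_{k+1}\|^2$ and $\sum_k\|v_k-v_{k+1}\|^2\le\|v\|^2$. Moreover, $2\ip{a_k-a_{k+1}}{a_k}\ge\|a_k\|^2-\|a_{k+1}\|^2$. Summing the first $l$ diagonal inequalities yields
\begin{equation}\label{eq:diag}
\|a\|^2-\|a_l\|^2\le\frac2p\bigl(lK+3\|v\|^2\bigr).
\end{equation}

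Next multiply~\eqref{eq:kl} by $\pi_k$ and sum over $0\le l\le k$. The second terms add up to $\sum_k\pi_k\ip{n_k}{v-v_{k+1}}\ge-2\|v\|^2$. For the first terms, use $\sum_{k\ge l}\pi_k(a_k-a_{k+1})=\frac{m+1}m\pi_l(I-W)a_l$. We obtain
\begin{equation}\label{eq:triangle}
\sum_l\pi_l\ip{(I-W)a_l}{a_l}\le\frac1p\bigl(mK+2\|v\|^2\bigr).
\end{equation}
Finally, $\|Wa_l\|\le\|Wa\|$, so~\eqref{eq:firm} gives, for every $l$,
\[
\|a-Wa\|^2\le\|a\|^2-\|Wa_l\|^2\le\|a\|^2-\|a_l\|^2+2\ip{(I-W)a_l}{a_l}.
\]
Average this with the weights $\pi_l$ and apply~\eqref{eq:diag} and~\eqref{eq:triangle}.
\end{proof}

For $w\in\R^d$ and $\nu_i\in\partial f_i(w)$, define
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi(z)&=\frac1N\sum_i\bigl[f_i(w+z_i)-f_i(w)\bigr]-\ip\nu z+\frac12\ip{Hz}z,\\
\varphi(a)&=\bar f(w+a)-\bar f(w)-\ip{\bar\nu}a .
\end{aligned}
\end{equation}
Both functions are convex and nonnegative, and they vanish at zero. For $a\in\R^d$ we have $\Phi(a)=\varphi(a)+\frac12\ip{\bar Ha}a$. The set $\partial\Phi(z)$ is the product of the sets $\partial f_i(w+z_i)-\nu_i+H_iz_i$.

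\begin{lemma}[Estimates near Consensus]\label{lem:point}
Let $g\in\partial\Phi(z)$, $g'\in\partial\Phi(z')$ and $0<\omega<1$. Then
\begin{align}
\|g-g'\|^2&\le2L\bigl(\ip{g-g'}{z-z'}+2\delta\bigr),\label{eq:coco}\\
\|g\|^2&\le4L(\Phi(z)+\delta)\le4L(\ip gz+\delta),\label{eq:self}\\
\varphi(\bar z)&\le(1+\omega)\Phi(z)+\frac{2L}\omega\|z^\perp\|^2+2\delta,\label{eq:near1}\\
\varphi((1-\omega)\bar z)&\le(1+\omega)\ip gz-\ip{Hz}z+2\omega\bar\rho\|\bar z\|^2+\frac4\omega\bigl(L\|z^\perp\|^2+\delta\bigr).\label{eq:near2}
\end{align}
\end{lemma}

\begin{proof}
Convexity, Assumption~\ref{ass:upper} and $H_i\preceq LI$ give, for all $\xi$,
\begin{equation}\label{eq:sandwich}
\Phi(z')+\ip{g'}{\xi-z'}\le\Phi(\xi)\le\Phi(z)+\ip g{\xi-z}+L\|\xi-z\|^2+\delta .
\end{equation}
The choice $\xi=z-(g-g')/(2L)$ yields
\[
\frac1{4L}\|g-g'\|^2\le\Phi(z)-\Phi(z')-\ip{g'}{z-z'}+\delta .
\]
Symmetrizing proves~\eqref{eq:coco}. Taking $z'=g'=0$ and using convexity proves~\eqref{eq:self}. Write $a=\bar z$ and $b=z^\perp$. By~\eqref{eq:self} and Young's inequality,
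\begin{equation}\label{eq:gb}
|\ip gb|\le\omega(\Phi(z)+\delta)+\frac L\omega\|b\|^2 .
\end{equation}
Together with~\eqref{eq:sandwich} at $\xi=a$, this proves~\eqref{eq:near1}.

For~\eqref{eq:near2}, take $z'=(1-\omega)a$. Then $\bar g'-\bar Hz'\in\partial\varphi(z')$, so $\ip{g'}{z'}\ge\varphi(z')+\ip{\bar Hz'}{z'}$. Dividing by $1-\omega$ and using $\varphi\ge0$ gives
\[
\ip{g'}a\ge\varphi(z')+(1-\omega)\ip{\bar Ha}a .
\]
Since $z-z'=\omega a+b$, inequality~\eqref{eq:coco} and Young's inequality give $\omega\ip{g-g'}a\ge-\frac L2\|b\|^2-2\delta$. Combining these two bounds with $\ip ga=\ip gz-\ip gb$ and~\eqref{eq:gb}, we get
\[
\varphi(z')+(1-\omega)\ip{\bar Ha}a\le(1+\omega)\ip gz+\frac{3L}{2\omega}\|b\|^2+\frac{3\delta}\omega .
\]
It remains to add $\ip{Hz}z\le(1+\omega)\ip{\bar Ha}a+\frac{2L}\omega\|b\|^2$.
\end{proof}

\section{Convergence of \fdyn}\label{app:main}

\textbf{Parameters.}
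Let $\alpha\in(0,1/100]$ be a numerical constant, to be fixed in the proof of Lemma~\ref{lem:window}, and set $C_0=\alpha^{-2}$. In this appendix, $C$ denotes numerical constants that do \emph{not} depend on $\alpha$. Put
\[
\eta=\frac1\gamma,\quad \beta=\mu+\bar\rho,\quad
T=\max\Bigl\{\frac{\alpha\gamma}\beta,\frac1{\alpha p}\Bigr\},\quad t=\eta T,\quad
\Xi=\frac{t^2(\beta\delta+\gamma^2\tau^2)}{\alpha^3}.
\]
The hypotheses of Theorem~\ref{thm:main} imply
\begin{equation}\label{eq:param}
\begin{gathered}
\eta\rmax\le\alpha,\quad \eta^2L\beta\le\alpha^4p,\quad t\beta\ge\alpha,\quad pT\ge1/\alpha,\quad \mu t\le1,\quad \sigma T\le\alpha,\\
T^2\tau^2\le\alpha^3\Xi,\quad t^2\beta\delta\le\alpha^3\Xi,\quad t\delta\le\alpha^2\Xi,\quad \delta/\beta\le\alpha\Xi .
\end{gathered}
\end{equation}
With $\theta=T/(T+1)$, define the geometric average of a random sequence by
\[
\tE\,\xi=\frac1{T+1}\sum_{r\ge0}\theta^r\,\E\,\xi^r .
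\]
We write $\E_r=\E[\,\cdot\mid\mathcal F_r]$. For each fixed $r$, the iterates are bounded random variables, by~\eqref{eq:error} and the Lipschitz continuity of the proximal maps.

\medskip
\noindent\textbf{Lyapunov function.}
Let
\[
\cM(x)=\min_w\bigl\{t(\bar f(w)-\bar f(x^*))+\|x-w\|^2\bigr\}.
\]
Denote the minimizer by $w(x)$ and put $u(x)=2(x-w(x))/t\in\partial\bar f(w(x))$. Call $\nu$ \emph{admissible at $x$} if $\nu_i\in\partial f_i(w(x))$ for all $i$ and $\bar\nu=u(x)$. For example, $\lambda^*$ is admissible at $x^*$. The admissible families form a nonempty compact convex set. Its element of least norm, $\nu(x)$, is a Borel function of $x$. Define
\[
\cV^r=\cM(x^r)+\frac{\eta^2}p\|\lambda^r-\nu(x^r)\|^2 .
\]

\begin{lemma}\label{lem:recenter}
If $\nu$ and $\nu'$ are admissible at $x$ and $x'$, then $\|w(x)-w(x')\|\le\|x-x'\|$ and
\[
\frac{\eta^2}p\|\nu-\nu'\|^2\le\alpha\bigl(\|x-x'\|^2+\Xi\bigr).
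\]
\end{lemma}

\begin{proof}
Let $\xi=w(x)-w(x')$. We have $x-x'=\xi+\frac t2(\bar\nu-\bar\nu')$ and $\ip{\bar\nu-\bar\nu'}\xi\ge0$. Hence $\|\xi\|^2+t\ip{\bar\nu-\bar\nu'}\xi\le\|x-x'\|^2$. By~\eqref{eq:coco},
\[
\|\nu-\nu'+H\xi\|^2\le2L\bigl((1/t+\beta)\|x-x'\|^2+2\delta\bigr).
\]
Also $\|H\xi\|^2\le L\beta\|\xi\|^2$ and $1/t\le\beta/\alpha$. Therefore $\|\nu-\nu'\|^2\le10L\beta\|x-x'\|^2/\alpha+8L\delta$, and~\eqref{eq:param} gives the claim.
\end{proof}

\begin{lemma}[Descent over a Window]\label{lem:window}
For any initial state, let $w=w(x^0)$, $\nu=\nu(x^0)$ and
$\Psi^r=\|x^r-w\|^2+\frac{\eta^2}p\|\lambda^r-\nu\|^2$.
If $\alpha$ is a sufficiently small numerical constant, then
\[
\tE\,\cV\le\Bigl(1-\frac{\mu t}{12}\Bigr)\cV^0+\Xi,
\qquad
\E\,\Psi^n\le C(\cV^0+\Xi)\quad\text{for }0\le n\le T .
\]
\end{lemma}

\begin{proof}
Let $u=\bar\nu$, and let $\Phi$ and $\varphi$ be as in~\eqref{eq:Phi}. For all $i\in[N]$ put $g_i^{r+1}=\lambda_i^r-\gamma(z_i^{r+1}-y^r)\in\partial f_i(z_i^{r+1})$. Define the $\mathcal F_r$-measurable deviations
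\[
X^r=x^r-w,\quad \Lambda^r=\lambda^r-\nu,\quad Z^r=z^{r+1}-w,\quad G^r=g^{r+1}-\nu .
\]
We often omit $r$, and mark a shift by one round with a superscript $+$. The updates give
\begin{equation}\label{eq:relations}
Z+\eta G=X-\eta u+\eta\Lambda^\perp,\qquad t^2\|u\|^2=4\|X^0\|^2\le4\Psi^0 .
\end{equation}
Note that $G+HZ\in\partial\Phi(Z)$. Put
\[
Y=\ip{G+HZ}Z\ge0,\qquad Q=\ip{HZ}Z\ge0,\qquad
\Delta=2\sigma^2\eta^2\|\Lambda-G\|^2+2\tau^2 .
\]
Then $\ip GZ=Y-Q$, and~\eqref{eq:error} gives $\E_r\frac1s\sum_{i\in S^r}\|x_i^{r+1}-z_i^{r+1}\|^2\le\Delta^r$.

\smallskip
\textbf{Step 1: The energy inequality.}
If round $r$ were solved exactly, uniform sampling would bound $\E_r\Psi^+$ by
\[
\|\bar Z\|^2+\frac1s\|Z^\perp\|^2+\frac{\eta^2}p\bigl((1-p)\|\Lambda\|^2+p\|G\|^2\bigr).
\]
We simplify this by taking squared norms in the first identity of~\eqref{eq:relations}. The local errors perturb the state by a vector whose expected squared norm, in the metric of $\Psi$, is at most $2\Delta$. We apply $(1-k)\|\xi+\xi'\|^2\le\|\xi\|^2+\|\xi'\|^2/k$ with $k=\alpha/T$ and obtain
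\begin{equation}\label{eq:onestep}
\Bigl(1-\frac\alpha T\Bigr)\E_r\Psi^+\le\Psi-2\eta\bigl(\ip uX+\ip GZ\bigr)-\Bigl(1-\frac1s\Bigr)\|Z^\perp\|^2+\eta^2\|u\|^2+\frac{2T}\alpha\Delta .
\end{equation}

Until the end of Step~3, the sum defining $\tE$ is truncated to $0\le r<n$, where $n\ge1$ is arbitrary. All averages are then finite, and
\begin{equation}\label{eq:shift}
T\,\tE\,\xi^+=(T+1)\,\tE\,\xi-\xi^0+\theta^n\E\,\xi^n .
\end{equation}
Define
\[
\Gamma=\frac{\eta^2}p\,\tE\bigl(\|G\|^2+\|\Lambda\|^2\bigr),\qquad \cB=\Psi^0+\Xi+\tE\,\Psi+\Gamma .
\]
From~\eqref{eq:param} and~\eqref{eq:relations},
\begin{equation}\label{eq:basic}
\tE\|Z^\perp\|^2\le2p\Gamma,\quad
\tE\|X-\bar Z\|^2\le8\alpha^2\Psi^0+2\Gamma,\quad
\tE\|\bar Z\|^2\le C\cB,\quad
T^2\,\tE\Delta\le4\alpha^2\cB .
\end{equation}
Apply $T\tE$ to~\eqref{eq:onestep}. By~\eqref{eq:shift}, \eqref{eq:basic} and $T\eta^2\|u\|^2\le4\alpha\Psi^0$,
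\begin{equation}\label{eq:energy}
\tE\Psi+\frac{\theta^n}2\E\Psi^n+2t\,\tE\bigl(\ip uX+\ip GZ\bigr)+T\Bigl(1-\frac1s\Bigr)\tE\|Z^\perp\|^2\le\Psi^0+C\alpha\cB .
\end{equation}
Since $2t|\ip uX|\le8\Psi^0+\frac12\Psi$, it follows that
\begin{equation}\label{eq:energy2}
\frac12\tE\Psi+\frac{\theta^n}2\E\Psi^n+2t\,\tE(Y-Q)+T\Bigl(1-\frac1s\Bigr)\tE\|Z^\perp\|^2\le9\Psi^0+C\alpha\cB .
\end{equation}

\smallskip
\textbf{Step 2: Negative curvature and dual variables.}
We have $Q\le2\beta\|\bar Z\|^2+2\max_i\|H_i\|\,\|Z^\perp\|^2$. If $s=1$, then $\|H_i\|\le N\bar\rho\le\beta/p$, and~\eqref{eq:basic} gives $\tE Q\le C\beta\cB$. If $s\ge2$, then~\eqref{eq:energy2} gives $T\tE\|Z^\perp\|^2\le C\cB+4t\tE Q$. Since $\rmax/T\le\alpha/t\le\beta$, we get $\tE Q\le C\beta\cB+8\alpha\tE Q$. In both cases, using~\eqref{eq:energy2} once more,
\begin{equation}\label{eq:QY}
\tE Q\le C\beta\cB,\qquad \tE Y\le\tE Q+C\cB/t\le C\beta\cB/\alpha .
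\end{equation}
By~\eqref{eq:self} and $\|HZ\|^2\le LQ$, we have $\|G\|^2\le8L(Y+\delta)+2LQ$. Hence $\frac{\eta^2}p\tE\|G\|^2\le C\alpha^3\cB$ by~\eqref{eq:param}. The dual update satisfies
\[
\E_r\|\Lambda^+\|^2\le(1-p)\|\Lambda\|^2+2p\|G\|^2+2p\gamma^2\Delta .
\]
With~\eqref{eq:shift}, this gives $\frac{\eta^2}p\tE\|\Lambda\|^2\le\frac{\Psi^0}{pT}+\frac{2\eta^2}p\tE\|G\|^2+\frac2p\tE\Delta$. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma\le C\alpha\cB .
\end{equation}

\smallskip
\textbf{Step 3: Stability.}
By the definition of $T$, either $t\beta=\alpha$ or $pT=1/\alpha$. In the first case, \eqref{eq:QY} gives $t\tE\ip GZ\ge-C\alpha\cB$.

In the second case, apply~\eqref{eq:near2} to $Z$ with $\omega=\alpha^2/(t\beta)\le\alpha$. By \eqref{eq:param}, \eqref{eq:basic} and~\eqref{eq:QY}, the error terms satisfy
\[
t\omega\,\tE\bigl(Y+2\beta\|\bar Z\|^2\bigr)\le C\alpha\cB,\qquad
\frac{tL}\omega\tE\|Z^\perp\|^2\le2(\alpha pT)^2\Gamma=2\Gamma,\qquad
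\frac{t\delta}\omega\le\alpha\Xi .
\]
Thus
\begin{equation}\label{eq:caseB}
0\le t\,\tE\,\varphi((1-\omega)\bar Z)\le t\,\tE\ip GZ+C\alpha\cB\qquad\text{if }pT=1/\alpha .
\end{equation}

In both cases, \eqref{eq:energy2} now gives $\tE\Psi+\theta^n\E\Psi^n\le18\Psi^0+C\alpha\cB$. Combining this with~\eqref{eq:Gamma} and taking $\alpha$ small, we find
\begin{equation}\label{eq:stable}
\cB+\theta^n\E\Psi^n\le C(\Psi^0+\Xi).
\end{equation}
This proves the second claim, since $\Psi^0\le\cV^0$ and $\theta^T\ge e^{-1}$. The bound is uniform in $n$. We let $n\to\infty$ and use the untruncated average from now on. The estimates above remain valid, with the terms $\theta^n\E\Psi^n$ dropped.

\smallskip
\textbf{Step 4: A nearby point with small objective value.}
We claim that there is an $\R^d$-valued random sequence $\hat a$ with
\begin{equation}\label{eq:claim}
\tE\|X-\hat a\|^2\le C\alpha\cB,\qquad t\,\tE\,\varphi(\hat a)\le t\,\tE\ip GZ+C\alpha\cB .
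\end{equation}
If $pT=1/\alpha$, take $\hat a=(1-\omega)\bar Z$ and use \eqref{eq:basic}, \eqref{eq:Gamma} and~\eqref{eq:caseB}.

Suppose instead that $t\beta=\alpha$. Let $\mathcal H$ be the Hilbert space of adapted sequences of families with $\tE\|\xi\|^2<\infty$, with inner product $\tE\ip\xi{\xi'}$. Define
\[
(P\xi)^r=\theta\,\E_r\,\xi^{r+1}.
\]
For any closed convex $\phi\ge0$ with $\phi(0)=0$, Jensen's inequality gives $\tE\phi(P\xi)\le\theta\tE\phi(\xi^+)\le\tE\phi(\xi)$. In particular $\|P\|\le1$. By convexity and Fatou's lemma,
\begin{equation}\label{eq:jensen}
\tE\,\phi(A\xi)\le\tE\,\phi(\xi)\qquad(A\in\cK).
\end{equation}
This applies to $\Phi$ and to its conjugate $\Phi^*$. For $A,B\in\cK$, the Fenchel--Young inequality therefore gives
\[
\ip{AP(G+HZ)}{BZ}_{\mathcal H}\le\tE\,\Phi^*(G+HZ)+\tE\,\Phi(Z)=\tE Y .
\]
Since $H^{1/2}$ commutes with $P$, we also have $|\ip{APHZ}{BZ}_{\mathcal H}|\le\tE Q$. By~\eqref{eq:QY} and $\eta\beta/\alpha=1/T$,
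\begin{equation}\label{eq:ZF}
\eta\ip{APG}{BZ}_{\mathcal H}\le C\cB/T .
\end{equation}

Set $a=\bar Z$, $q=\eta\Lambda^\perp$ and $b=Dq/p$, where $D=I-P$. Let $e_i^r=\E[x_i^{r+1}-z_i^{r+1}\mid\mathcal F_r,\,i\in S^r]$, so that $\|e\|^2\le\Delta$. The updates give $\E_rX^+=a+\bar e$ and $\E_r\Lambda^+=\Lambda+p(G-\Lambda-\gamma e)$. Together with~\eqref{eq:relations}, they yield
\[
Da=\eta P\bar G+\zeta,\qquad b=Z^\perp+\zeta',\qquad q-b=\eta G^\perp-\zeta',
\]
where
\[
\zeta=(1-\theta)a+\theta(\eta u-\bar e),\qquad \zeta'=(1-\theta)(q/p-Z^\perp)+\theta e^\perp .
\]
By~\eqref{eq:basic} and~\eqref{eq:Gamma}, the squared $\mathcal H$-norms of $q$, $Z^\perp$ and $\eta G$ are at most $C\alpha p\cB$. Since $1-\theta\le1/T$, it follows that
\[
\|\zeta\|_{\mathcal H}^2\le\frac{C\cB}{T^2},\qquad
\|\zeta'\|_{\mathcal H}^2\le\frac{C\alpha\cB}{pT^2}\le C\alpha p\cB,\qquad
\|q+b\|_{\mathcal H}^2\le C\alpha p\cB .
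\]
The operator $P$ commutes with averaging over clients. Hence the left side of~\eqref{eq:keyhyp} differs from that of~\eqref{eq:ZF} by at most
\[
\|\zeta\|_{\mathcal H}\|a\|_{\mathcal H}+\|\zeta'\|_{\mathcal H}\bigl(\eta\|G\|_{\mathcal H}+\|Z^\perp\|_{\mathcal H}+\|\zeta'\|_{\mathcal H}\bigr)\le C\cB/T .
\]
Thus Lemma~\ref{lem:key} applies with $K=C\cB/T$. For $m=\alpha pT$, it gives $W\in\cK$ with
\[
\|a-Wa\|_{\mathcal H}^2\le C\alpha\cB,\qquad
\|WZ^\perp\|_{\mathcal H}^2\le2\|Wb\|_{\mathcal H}^2+2\|\zeta'\|_{\mathcal H}^2\le\frac{C\cB}{\alpha pT^2}.
\]
Take $\hat a=Wa$. The first part of~\eqref{eq:claim} follows from~\eqref{eq:basic} and~\eqref{eq:Gamma}. For the second, apply~\eqref{eq:near1} to $WZ$ with $\omega=\alpha$. By~\eqref{eq:jensen} and $\Phi(Z)\le Y$,
\[
t\,\tE\,\varphi(\hat a)\le(1+\alpha)t\,\tE Y+\frac{CtL}{\alpha^2pT^2}\cB+2t\delta .
\]
Here $tL/(pT^2)=\eta^2L\beta/(\alpha p)\le\alpha^3$, and $t\tE Q+\alpha t\tE Y\le C\alpha\cB$ by~\eqref{eq:QY}. This proves~\eqref{eq:claim}.

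\smallskip
\textbf{Step 5: Descent.}
Let $F=t(\bar f(w)-\bar f(x^*))$, so that $\cV^0=F+\Psi^0$. Testing the minimum in $\cM(x^r)$ at $w+\hat a^r$ gives
\[
\cM(x^r)\le F+t\ip u{\hat a^r}+t\varphi(\hat a^r)+\|X^r-\hat a^r\|^2 .
\]
By~\eqref{eq:relations} and~\eqref{eq:claim}, $t\tE\ip u{\hat a-X}\le C\sqrt\alpha\,\cB$. Hence~\eqref{eq:claim} and~\eqref{eq:energy} imply
\[
\tE\,\cM(x)\le F+t\,\tE\bigl(\ip uX+\ip GZ\bigr)+C\sqrt\alpha\,\cB\le F+\tfrac12\Psi^0+C\sqrt\alpha\,\cB .
\]
By Lemma~\ref{lem:recenter},
\[
\frac{\eta^2}p\tE\|\lambda-\nu(x)\|^2\le2\Gamma+2\alpha\bigl(\tE\|X-X^0\|^2+\Xi\bigr)\le C\alpha\cB .
\]
Add these bounds and use~\eqref{eq:stable}. We now fix $\alpha$ small enough that $\tE\cV\le\cV^0-\frac14\Psi^0+\Xi$. Strong convexity gives $F\le t\|u\|^2/(2\mu)\le2\Psi^0/(\mu t)$. Thus $\cV^0\le3\Psi^0/(\mu t)$, and the first claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
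Let $V_n=\E\cV^n$, $U_n=\frac1{T+1}\sum_{r\ge0}\theta^rV_{n+r}$ and $c=\mu t/12$. Lemma~\ref{lem:window}, applied conditionally on $\mathcal F_n$, gives $U_n\le(1-c)V_n+\Xi$. Hence $V_n\ge(1+c)U_n-2\Xi$, and
\[
TU_{n+1}=(T+1)U_n-V_n\le(T-c)U_n+2\Xi .
\]
Lemma~\ref{lem:recenter} with $x'=x^*$ gives $V_0\le2\psi^0+\Xi$. Since $c/T=\mu/(12\gamma)$,
\begin{equation}\label{eq:U}
U_n\le2\Bigl(1-\frac\mu{12\gamma}\Bigr)^n\psi^0+\frac{C\,\Xi}{\mu t}.
\end{equation}

It remains to pass to the last iterate. Strong convexity and $\mu t\le1$ give $\cM(x)\ge\frac{\mu t}4\|x-x^*\|^2$. Let $n\le R\le n+T$. The second claim of Lemma~\ref{lem:window} bounds the distance from $(x^R,\lambda^R)$ to $(w(x^n),\nu(x^n))$. Lemma~\ref{lem:recenter} bounds the distance from the latter pair to $(x^*,\lambda^*)$. Together they give
\[
\E\psi^R\le C\bigl(V_n+\Xi+\E\|x^n-x^*\|^2\bigr)\le C\Bigl(\frac{V_n}{\mu t}+\Xi\Bigr).
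\]
If $R\le T$, take $n=0$. Otherwise put $n_0=R-\lfloor T\rfloor$. Since $\theta^T\ge e^{-1}$, some $n\in[n_0,R]$ has $V_n\le2eU_{n_0}$. Moreover, $(1-\mu/(12\gamma))^{-T}\le2$. In both cases, using~\eqref{eq:U} in the second,
\[
\E\psi^R\le\frac C{\mu t}\Bigl(1-\frac\mu{12\gamma}\Bigr)^R\psi^0+\frac{C\,\Xi}{(\mu t)^2}.
\]
Finally, $1/(\mu t)\le\chi/\alpha$ and $\Xi/(\mu t)^2=\alpha^{-3}(\chi\delta/\mu+\gamma^2\tau^2/\mu^2)$. This is~\eqref{eq:main}.
\end{proof}

\section{Lower Bounds for \fdyn}\label{app:lower}

We keep the notation $\eta=1/\gamma$. The following lemma produces instances whose mean iterates are exactly geometric.

\begin{lemma}\label{lem:mode}
Let $A_i$ be symmetric matrices with $A_i\succ-\gamma I$ and $\sum_iA_i\succ0$. Let $\theta\in(-1,1)\setminus\{0\}$. Suppose that every $I+\theta\eta A_i$ is invertible and that
\[
\Sigma(\theta)=\frac{p\gamma\theta}{(1-\theta)(1+p\theta)}I+\frac1N\sum_iA_i(I+\theta\eta A_i)^{-1}
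\]
is singular. Then there are quadratics with Hessians $A_i$ and $x^*=0$, and a point $x^0\ne0$, for which exact \fdyn with $\lambda^0=0$ satisfies $\E x^r=\zeta^rx^0$, where $\zeta=1+p\theta/(1-\theta)$.
\end{lemma}

\begin{proof}
For such quadratics, put $q^r=\eta(\lambda^r-\lambda^*)^\perp$. The iteration gives the linear relations
\begin{equation}\label{eq:mean}
(I+\eta A_i)z_i^{r+1}=x^r+q_i^r,\qquad \E_rx^{r+1}=\bar z^{r+1},\qquad \E_rq^{r+1}=q^r-p(z^{r+1})^\perp .
\end{equation}
Take $y\ne0$ with $\Sigma(\theta)y=0$, and let $z_i=(I+\theta\eta A_i)^{-1}y$. Define $x$ and $q$ by $x+q_i=(I+\eta A_i)z_i$ and $\bar q=0$. Since $\eta A_iz_i=(y-z_i)/\theta$, we have $q=-\frac{1-\theta}\theta z^\perp$, so $q-pz^\perp=\zeta q$. The equation $\Sigma(\theta)y=0$ reads
\[
\frac\eta N\sum_iA_iz_i=-\frac{p\theta}{(1-\theta)(1+p\theta)}\,y .
\]
It gives $x=y/(1+p\theta)\ne0$ and $\bar z=\zeta x$. Thus $(x,q)$ is an eigenvector of the mean dynamics~\eqref{eq:mean}. It is the initial state for $x^0=x$ and $f_i(\xi)=\frac12\ip{A_i\xi}\xi-\gamma\ip{q_i}\xi$.
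\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) In dimension one, take $f_1(x)=-\rmax x^2/4$ and $f_i(x)=Lx^2/2$ for $i\ge2$. The average has curvature at least $L/4\ge\mu$. Assumption~\ref{ass:lower} holds with $H_1=\rmax/2$ and all other $H_i=0$. The first subproblem is strictly concave.

\smallskip
(ii) Let $\rho=\bar\rho/4$ and $\omega=(\mu+\rho)/(L+\rho)$, and define
\[
v_\pm=(\sqrt\omega,\pm\sqrt{1-\omega})^\top,\qquad A_\pm=-\rho I+(L+\rho)v_\pm v_\pm^\top .
\]
These matrices have eigenvalues $L$ and $-\rho$. Their mean is $A_0=\operatorname{diag}(\mu,L-\mu-\rho)\succeq\mu I$. Give each of $A_+$ and $A_-$ to $\lfloor N/2\rfloor$ clients, and give $A_0$ to the remaining client if $N$ is odd. The assumptions hold with $H_i=\rho I$, and $\gamma\ge2\rho$.

Let $\theta_0=\min\{1/2,\gamma/L\}$ and $t_0=\eta\theta_0\le1/L$. Since $\omega L\ge\bar\rho/5$, the $(1,1)$ entry of $A_\pm(I+t_0A_\pm)^{-1}$ is
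\[
\frac{\omega L}{1+t_0L}-\frac{(1-\omega)\rho}{1-t_0\rho}\le\mu-\frac{\omega t_0L^2}2\le\mu-\frac{t_0L\bar\rho}{10}.
\]
The corresponding entry for $A_0$ is at most $\mu$. At least two thirds of the clients hold $A_\pm$, so
\[
\Sigma(\theta_0)_{11}\le2p\gamma^2t_0+\mu-\frac{t_0L\bar\rho}{15}.
\]
The hypotheses give $2p\gamma^2<L\bar\rho/30$ and $\mu\le t_0L\bar\rho/30$, so this entry is negative. The symmetric matrix $\Sigma(\theta)$ is continuous on $[\theta_0,1)$ and positive definite near $1$. It is therefore singular somewhere in between, and Lemma~\ref{lem:mode} applies with $\zeta>1$.

\smallskip
(iii) Call $\mathcal T>0$ \emph{attained} if some instance has $\E\|x^r-x^*\|^2\ge e^{-r/\mathcal T}\|x^0-x^*\|^2>0$ for all $r$. We use three convex examples in dimension one.
\begin{itemize}
\item If all $f_i(x)=\mu x^2/2$, then~\eqref{eq:mean} gives $\E x^r=(1+\mu/\gamma)^{-r}x^0$. Thus $\gamma/(2\mu)$ is attained.
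\item Let $\gamma\le L/4$, $A_1=L$, and $A_i=L/2$ for $i\ge2$. On $(-2\gamma/L,-\gamma/L)$, the function $\Sigma$ runs continuously from $+\infty$ to $-\infty$. A zero gives $\zeta\ge1-2p\gamma/L\ge e^{-4p\gamma/L}$. Thus $L/(8p\gamma)$ is attained.
\item Let $p\le1/2$, $f_1(x)=\mu(x-1)^2/2$, $f_i(x)=\mu x^2/2$ for $i\ge2$, and $x^0=0$. The iterate stays at zero until client $1$ is sampled. Since $(1-p)^r\ge e^{-2pr}$, the value $1/(2p)$ is attained.
\end{itemize}
One of the first two examples always attains $1/2$, so $1/(4p)$ is attained for every $p$. For $\gamma>L/4$, this value exceeds $L/(16p\gamma)$. Hence
\[
\mathcal T=\max\Bigl\{\frac\gamma{2\mu},\frac1{4p},\frac L{16p\gamma}\Bigr\}
\]
is always attained. It is at least a numerical multiple of $1/p+\sqrt{\kappa/p}+\rmax/\mu$.

It remains to compare $\mathcal T$ with $\sqrt{L\bar\rho/p}/\mu$. If $\bar\rho<30\mu$, this quantity is at most $\sqrt{30\kappa/p}$. Let $\bar\rho\ge30\mu$. Under the hypotheses of~(ii), every positive value is attained. Otherwise, either $\gamma>\frac18\sqrt{L\bar\rho/p}$ or $\gamma>L\bar\rho/(60\mu)$. In the first case, use $\mathcal T\ge\gamma/(2\mu)$. In the second, use $\mathcal T^2\ge\gamma/(8p\mu)>L\bar\rho/(480p\mu^2)$. Thus a numerical multiple of $\gamma_*/\mu$ is attained.
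\end{proof}

For the last term of~\eqref{eq:main}, let all $f_i(x)=\mu x^2/2$ and let every local error equal $\tau$. Then $\E x^{r+1}=\E x^r/(1+\mu/\gamma)+\tau$, so $\E x^r\to(1+\gamma/\mu)\tau$.

\section{Complexity Bounds}\label{app:complexity}

\noindent\textbf{Local gradient evaluations.}
When $\delta=0$, each $f_i$ is $L$-smooth. For $\gamma=C_0\gamma_*$, the subproblem is $\gamma/2$-strongly convex and $(L+\gamma)$-smooth. Put $\kappa_Q=2(1+L/\gamma)$. After $k$ steps from $y^r$, Nesterov's method~\cite{nesterov} has squared distance at most
\[
2\kappa_Q(1-\kappa_Q^{-1/2})^k\|y^r-z_i^{r+1}\|^2
\]
from $z_i^{r+1}$. Take $\sigma=\mu/(C_0\gamma)$. Both $\kappa_Q$ and $1/\sigma$ are $\mathcal O(\kappa/p)$. Hence the number of steps in~\eqref{eq:local} ensures~\eqref{eq:error} with $\tau=0$.

\medskip
\noindent\textbf{Nonsmooth clients.}
For every $\ell>0$, inequality~\eqref{eq:lipschitz} implies Assumption~\ref{ass:upper} with constants $L+\ell$ and $\delta=M^2/(2\ell)$. Put
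\[
\gamma_k=2^{k+1}C_0\gamma_*,\qquad \ell_k=\frac{p\gamma_k^2}{4C_0^2(\mu+\bar\rho)},\qquad F_k=\frac{2C_1C_0^2\chi^2M^2}{p\gamma_k^2}.
\]
Replacing $L$ by $L+\ell_k$ increases $\gamma_*$ by at most $\gamma_k/(2C_0)$, so Theorem~\ref{thm:main} applies with penalty $\gamma_k$. Let stage $k$ consist of $\lceil12(\gamma_k/\mu)\log(8C_1\chi)\rceil$ rounds with this penalty. It turns an expected error $\E\psi$ into at most $\E\psi/8+F_k$. Increasing the penalty between stages does not increase $\psi$.

Repeat stage $0$ a total of $\mathcal O(\log(1/\epsilon))$ times, so that $\E\psi\le\epsilon/2+2F_0$. Then run stages $1,2,\dots$ once each. Since $F_{k-1}=4F_k$, induction gives $\E\psi\le\epsilon/2+2F_k$ after stage $k$. Stop at the first $k\ge0$ with $F_k\le\epsilon/4$. Summing the stage lengths gives~\eqref{eq:nonsmooth}.

\medskip
\noindent\textbf{Outer momentum.}
Let $\delta=0$, $b=\mu+p\rmax+\sqrt{pL\bar\rho}\le3L$ and $\omega^2=\mu/(\mu+b)$. The function
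\[
F(c)=\min_x\Bigl\{\bar f(x)-\bar f(x^*)+\frac b2\|x-c\|^2\Bigr\}
\]
is $b$-smooth and $b\omega^2$-strongly convex, and its minimum is $F(x^*)=0$. The minimizing $x$ is $\hat w=c-\nabla F(c)/b$.

Start from $w=v=x^0$. In each stage, put $c=(w+\omega v)/(1+\omega)$ and run \fdyn on the functions $f_i+\frac b2\|\cdot-c\|^2$, starting from $c$ and the current dual variables $\lambda$. Call the result $(w^+,\lambda^+)$, and set $v^+=w+(w^+-w)/\omega$. The output is the last $w$. Define
\[
\cL=\frac{2F(w)}{b\omega^2}+\|v-x^*\|^2\ge\|w-x^*\|^2+\|v-x^*\|^2,\qquad
\mathcal D=\frac{\|\lambda-\lambda^*\|^2}{L^2}.
\]
If $w^+=\hat w$, the stage is a step of Nesterov's method on $F$, for which $\cL^+\le(1-\omega)\cL$~\cite{bansal}. The function $\sqrt{2F/b}$ is $1$-Lipschitz. An error $e=w^+-\hat w$ therefore changes $\sqrt{\cL^+}$ by at most $\sqrt2\|e\|/\omega$, and
\[
\cL^+\le(1-\omega/2)\cL+6\|e\|^2/\omega^3 .
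\]
The optimal dual variables of the stage are $\hat\lambda_i=\nabla f_i(\hat w)-\nabla\bar f(\hat w)$. Firm nonexpansiveness of the proximal map gives $\|c-\hat w\|^2+\|\hat w-x^*\|^2\le\|c-x^*\|^2\le\cL$. Hence $\|\hat\lambda-\lambda^*\|^2\le L^2\cL$.

Apply Theorem~\ref{thm:main} with $(4L,b)$ in place of $(L,\mu)$ and with the smallest admissible penalty $\gamma$. By the choice of $b$, we have $\gamma/b=\mathcal O(1/p+\sqrt{L/(pb)})$. The quantities $\chi$, $1/\omega$ and $(L^2/(p\gamma^2))^{\pm1}$ are polynomially bounded in $\kappa/p$. Thus $\mathcal O((\gamma/b)\log(2\kappa/p))$ rounds ensure, conditionally on the start of the stage,
\[
\E\bigl[\|e\|^2+\|\lambda^+-\hat\lambda\|^2/L^2\bigr]\le\frac{\omega^4}{224}(\cL+\mathcal D).
\]
Since $\mathcal D^+\le2\cL+2\|\lambda^+-\hat\lambda\|^2/L^2$,
\[
\E\Bigl[\cL^++\frac\omega{16}\mathcal D^+\Bigr]\le\Bigl(1-\frac{3\omega}8\Bigr)\cL+\frac\omega{32}(\cL+\mathcal D)\le\Bigl(1-\frac\omega4\Bigr)\Bigl(\cL+\frac\omega{16}\mathcal D\Bigr).
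\]
Hence $\mathcal O(\sqrt{b/\mu}\log(1/\epsilon))$ stages suffice. Multiplying by the stage length and using $\rmax\le L$ gives~\eqref{eq:catalyst}.

\end{document}
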